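\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\y}{\mathsf{y}}
\newcommand{\R}{\mathcal{R}}

\title{Topological recursion for the Hermitian Jacobi process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the joint cumulants of traces of powers of the Hermitian Jacobi process at a fixed time are sums of convergent genus expansions, all of whose terms are produced by the Eynard--Orantin topological recursion. This holds for all sizes and ranks, every deterministic starting point, and every positive time outside a locally finite set. The spectral curve is explicit and transcendental. It has infinitely many ramification points, and each of them contributes. We first turn It\^o's formula into a hierarchy of evolution equations for the cumulants. We then show that the recursion converges and that its output solves this hierarchy. When the process starts at the identity and both of its parameters are at least the size of the matrix, there is at most one exceptional time, and the leading term yields the moments and the density of the corresponding free Jacobi process.
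\end{abstract}

\maketitle

\section{Reminder and main results}

Fix integers $1\le m,p<d$ and put $q:=d-p$. Let $(U_t)_{t\ge0}$ be a Brownian motion on the group of $d\times d$ unitary matrices, started at a deterministic point:
\[
dU_t=iU_t\,dH_t-\tfrac12U_t\,dt,
\]
where $H$ is a Hermitian Brownian matrix with entries of variance $t/d$. Let $\Pi$ be the projection onto the first $p$ coordinates. The Hermitian Jacobi process, introduced by Doumerc (\cite{Dou}), is the upper-left $m\times m$ block $J_t$ of $U_t\Pi U_t^\star$. Its spectrum records the angles between a fixed subspace of dimension $m$ and a moving subspace of dimension $p$. If $U_0=I_d$ and the ratios $m/d$, $p/d$ converge, then $\mathbb E(\tr J_t^k)/m$ tends to the $k$-th moment $\mathcal M_k(t)$ of the free Jacobi process (\cite{Dem}). These moments were found in \cite{DHH} when both ratios tend to $1/2$. For general ratios, the limit has been studied through first order partial differential equations (\cite{CK}, \cite{IU}, \cite{Ham}, \cite{DGH}).

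At finite size, Deleaval and Demni (\cite{DD}) computed $\mathbb E(\tr J_t^k)$ for $J_0=I_m$ from the expansion of the semi-group density in symmetric Jacobi polynomials (our $J_t$ is denoted $J_{t/d}$ there). Their formula is an alternating sum whose terms diverge with $d$, and they raised the problem of finding the cancellations which produce the limit. The formula was simplified in \cite{DHS}. Its limit was taken in \cite{DH}, where the surviving terms are shown to obey a double recurrence and some of them are evaluated.

Our aim is to determine what remains after these cancellations, at every order in $1/d$, for all the joint cumulants and for any starting point. For the one-matrix model, the analogous question is answered by the topological recursion (\cite{Eyn}, \cite{EO}), which derives the whole expansion from one curve. The stationary law of $J$ is such a model, and its expansion counts triple monotone Hurwitz numbers (\cite{GGR}). The recursion is also known to govern hypergeometric series of Schur functions (\cite{ACEH}, \cite{BDKS}). These results do not directly cover the law of $J_t$ at finite time, and they involve finitely many ramification points, whereas the curve which we now define has infinitely many.

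Set $a:=(p-m)/d$, $b:=(q-m)/d$ and
\begin{gather*}
\sigma(x):=x(1-x),\qquad V(x):=\frac{a^2}{4x}+\frac{b^2}{4(1-x)},\\
y_0(z):=\frac a{2z}+\frac b{2(z-1)}+\frac1d\tr (z-J_0)^{-1},\qquad E(z):=V(z)-\sigma(z)y_0(z)^2 .
\end{gather*}
The poles of the rational function $E$ form a subset $\Lambda$ of the spectrum of $J_0$, and $E(\infty)=1/4$. The functions
\[
C:=\cosh\bigl(t\sqrt E\bigr),\qquad S:=\frac{\sinh\bigl(t\sqrt E\bigr)}{\sqrt E}
\]
are entire in $(t,E)$. The spectral curve at time $t$ is $\Sigma:=\mathbb P^1\setminus\Lambda$, equipped with
\begin{equation}\label{curve}
X(z):=z+2\sigma(z)y_0(z)\,CS+\Bigl((2z-1)E(z)+\frac{b^2-a^2}4\Bigr)S^2,\qquad Y(z):=\frac{\dot X(z)}{2\sigma(X(z))}.
\end{equation}
Here and below, a dot is a time derivative at fixed $z$. The function $X$ is holomorphic on $\mathbb C\setminus\Lambda$, and $X(z)\sim e^{-t}z$ at infinity. Let $\R$ be the set of zeros of $X'$, called ramification points. We say that a time $t\in\mathbb C\setminus\{0\}$ is \emph{regular} if
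\[
X''(c)\neq0\quad\text{and}\quad \dot X'(c)\ne0\qquad\text{for all } c\in\R .
\]
Near each $c\in\R$ there is then a unique non-trivial holomorphic involution $z\mapsto\hat z$ which preserves $X$. The topological recursion starts from
\[
\omega_{0,1}:=Y\,dX,\qquad \omega_{0,2}:=\frac{dz_1\,dz_2}{(z_1-z_2)^2},
\]
and sets, for $2g-2+n>0$ and $I=\{2,\dots,n\}$,
\begin{equation}\label{TR}
\omega_{g,n}(z_1,z_I):=\sum_{c\in\R}\Res_{z=c}\ \frac12\Bigl(\frac{dz_1}{z_1-z}-\frac{dz_1}{z_1-\hat z}\Bigr)\frac{\Omega_{g,n}(z,\hat z;z_I)}{(Y(z)-Y(\hat z))\,dX(z)},
\end{equation}
where
\[
\Omega_{g,n}(z,z';z_I):=\omega_{g-1,n+1}(z,z',z_I)+\sum_{\substack{g_1+g_2=g\\ I_1\sqcup I_2=I}}^{\text{no }\omega_{0,1}}\omega_{g_1,1+|I_1|}(z,z_{I_1})\,\omega_{g_2,1+|I_2|}(z',z_{I_2})
\]
and terms of negative genus are zero. Writing $\kappa_n$ for the $n$-th joint cumulant, our main result reads as follows.

\begin{teo}\label{main}
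Let $1\le m,p<d$ and let $U_0$ be any deterministic unitary matrix. Every bounded subinterval of $]0,\infty[$ contains only finitely many non-regular times. If $t>0$ is regular, then $\R$ is infinite, and the series \eqref{TR} converge absolutely to symmetric meromorphic differentials on $\Sigma^n$. Moreover, for such $t$ and all $n,k_1,\dots,k_n\ge1$,
\begin{equation}\label{expansion}
\kappa_n\bigl(\tr J_t^{k_1},\dots,\tr J_t^{k_n}\bigr)=\sum_{g\ge0}\frac{d^{\,2-2g-n}}{(2\pi i)^n}\oint\!\cdots\!\oint\prod_{j=1}^nX(z_j)^{k_j}\ \omega_{g,n}(z_1,\dots,z_n)\ -\ \frac{q-m}2\,{\bf 1}_{\{n=1\}},
\end{equation}
where the contours are large positively oriented circles of distinct radii. The series over $g$ converges absolutely.
\end{teo}

The curve depends only on $t$, $m/d$, $p/d$ and the empirical spectral measure of $J_0$. Hence \eqref{expansion} is both an exact identity at finite size and a large-size expansion. Each of its terms extends to an entire function of $t$, so that the non-regular times are reached by continuity. As an example, third cumulants are given at leading order by
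\[
\omega_{0,3}=\sum_{c\in\R}\frac{2X(c)(X(c)-1)}{X''(c)\,\dot X'(c)}\prod_{j=1}^3\frac{dz_j}{(z_j-c)^2}.
\]
In the setting of \cite{DD}, the curve factorizes and we can list the non-regular times.

\begin{teo}\label{identity}
Let $p\wedge q\ge m$ and $J_0=I_m$, and set $\mu:=m/d$, $\nu:=q/d$. In the coordinate $v:=\mu\nu/(z-1)$, we have $\Sigma=\mathbb C$, $E=v+1/4$ and
\begin{equation}\label{factor}
X=1+\frac{(\mu f-vS)(\nu f-vS)}v,\qquad f:=C-\frac S2 .
\end{equation}
For $t>0$, all the ramification points are real. If $p>m$, every $t>0$ is regular. If $p=m$, the only non-regular positive time is $t_\star:=b^{-1}\log\bigl((1+b)/(1-b)\bigr)$, with $t_\star=2$ when $b=0$.
\end{teo}

The term $(g,n)=(0,1)$ then gives the limit sought in \cite{DD}.

\begin{cor}\label{free}
In the setting of Theorem \ref{identity}, let $d\to\infty$ with $m/d\to\mu>0$ and $q/d\to\nu$. Define $X$ by \eqref{factor} with these limiting values. Then, for every $t>0$,
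\begin{equation}\label{moments}
\mathcal M_k(t)=1-\frac1\mu\sum_{j=1}^k\frac1j\Res_{v=0}X^j\,d\Bigl(\frac{vS}f\Bigr).
\end{equation}
The limiting spectral distribution is absolutely continuous. Its support is $[X(c_-),X(c_+)]$, where $c_-<0<c_+$ are the zeros of $dX/dv$ adjacent to the origin. An arc of the upper half-plane joining $c_-$ to $c_+$ is mapped bijectively by $X$ onto this interval, and for $v$ interior to the arc the density at $X(v)$ equals
\[
\frac{\im(vS/f)}{\pi\mu\,(1-X(v))}>0 .
\]
\end{cor}

Thus only two ramification points correspond to edges of the spectrum. Nevertheless, none of the others may be dropped from \eqref{TR}, since $\omega_{1,1}$ has a pole at each of them. Curves with essential singularities are treated in \cite{BKW}, and a curve with infinitely many ramification points occurs in the physics paper \cite{CEMR}. We know of no general convergence result which applies to \eqref{curve}, so we prove one.

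Our proof rests on an evolution equation which plays the role of the cut-and-join equation of Hurwitz theory (\cite{EMS}). The principle that the linear and quadratic loop equations of \cite{BEO} control expressions of higher degree appears in \cite{DKPS}, and our notation for it comes from conformal field theory (\cite{KO}). In \cite{EMS} and \cite{DKPS}, the analytic structure of the generating functions is established first and the recursion is deduced from it. We go the other way: we construct the differentials \eqref{TR} and show that they evolve correctly.

Section 2 derives the evolution equations. In Section 3, we locate the ramification points and sum the recursion. Theorem \ref{main} is proved in Section 4, and the last section deals with the process started at the identity.

\section{The Hermitian Jacobi process and its cumulants}

\subsection{From It\^o's formula to a hierarchy of equations}
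Since $U_t\Pi U_t^\star$ is a projection, It\^o's formula shows that $J$ has drift $(p/d)I_m-J$ and brackets
\[
d\langle J_{ij},J_{kl}\rangle=\frac1d\bigl[J_{il}(I_m-J)_{kj}+(I_m-J)_{il}J_{kj}\bigr]dt .
\]
Put $\mu:=m/d$, so that $2\mu+a+b=1$. For large $x$, let $G(x):=d^{-1}\tr(x-J_t)^{-1}$ and
\[
\mathcal Y(x):=\frac a{2x}+\frac b{2(x-1)}+G(x)=\frac1{2x}+\sum_{k\ge1}\frac{Z_k}{x^{k+1}},\qquad Z_k:=\frac1d\tr J_t^k+\frac b2 .
\]
The drift of $\mathcal Y(x)$ is
\begin{equation}\label{drift}
-\partial_x\bigl[(xG-\mu)((1-x)G+\mu)+(\mu+a-x)G\bigr]=-\partial_x\bigl[\sigma\mathcal Y^2-V\bigr],
\end{equation}
and the bracket of $\mathcal Y(x)$ and $\mathcal Y(x')$ has time derivative
\begin{equation}\label{bracket}
\frac2{d^3}\tr\frac{\sigma(J)}{(x-J)^2(x'-J)^2}=-\frac2{d^2}\,\partial_x\partial_{x'}\frac{\sigma(x)\mathcal Y(x)-\sigma(x')\mathcal Y(x')}{x-x'} .
\end{equation}

Given a family $(W_{g,n})_{g\ge0,n\ge1}$ of symmetric functions or series, and a set $I$ of $n-1$ indices, write
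\begin{equation}\label{Q}
Q_{g,n}(x,x';x_I):=W_{g-1,n+1}(x,x',x_I)+\sum_{\substack{g_1+g_2=g\\ I_1\sqcup I_2=I}}W_{g_1,1+|I_1|}(x,x_{I_1})\,W_{g_2,1+|I_2|}(x',x_{I_2}),
\end{equation}
the terms containing $W_{0,1}$ being now included. The \emph{hierarchy} is the system
\begin{equation}\label{H}
\partial_tW_{g,n}(x_1,\dots,x_n)+\sum_{i=1}^n\partial_{x_i}\Bigl[\sigma(x_i)\,Q_{g,n}\bigl(x_i,x_i;(x_j)_{j\ne i}\bigr)\Bigr]=V'(x_1)\,{\bf 1}_{\{(g,n)=(0,1)\}} .
\end{equation}
The function $W_{0,2}$ will have the singular part $(x-x')^{-2}$. By convention, this part is removed before setting $x'=x$ in $Q_{1,1}$.

\begin{lem}\label{hierarchy}
On any time interval $[0,t_1[$, the hierarchy has a unique solution in symmetric formal series
\begin{equation}\label{series}
W_{g,n}=\frac{{\bf 1}_{\{(g,n)=(0,1)\}}}{2x_1}+\frac{{\bf 1}_{\{(g,n)=(0,2)\}}}{(x_1-x_2)^2}+\sum_{k_1,\dots,k_n\ge1}K_g(k_1,\dots,k_n)\prod_{i=1}^nx_i^{-k_i-1}
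\end{equation}
such that, coefficientwise as $t\to0$, $W_{0,1}\to y_0$ and $K_g(k_1,\dots,k_n)\to0$ for $(g,n)\ne(0,1)$. Its coefficients are entire in $t$, and
\begin{equation}\label{cum}
\kappa_n(Z_{k_1},\dots,Z_{k_n})=\sum_{g\ge0}d^{\,2-2g-2n}K_g(k_1,\dots,k_n),
\end{equation}
with absolute convergence.
\end{lem}

{\it Proof}: We treat $1/d$ as a free parameter, as is done for the unitary Brownian motion in \cite{Lev} and \cite{DHK}. By \eqref{drift} and \eqref{bracket}, the generator acts on polynomials in the $Z_k$ as $L_0+d^{-2}L_1$. Here $L_0$ is a derivation, $L_1$ is of second order, and their coefficients involve no parameters other than $a,b$. If $Z_k$ is given degree $k$, neither operator raises the degree. Therefore
\[
\mathbb E_\hbar(F):=\bigl(e^{t(L_0+\hbar^2L_1)}F\bigr)(Z(0))
\]
is entire in $(t,\hbar^2)$ for every polynomial $F$, and it is the true expectation when $\hbar=1/d$. The associated cumulants are also entire. We write them as $\sum_{g\ge1-n}\hbar^{2g-2+2n}K_g(k_1,\dots,k_n)$.

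Differentiate in $t$ the formal series $\log\mathbb E_\hbar(\exp\sum_is_i\mathcal Y(x_i))$ and extract the coefficient of $s_1\cdots s_n$. The drift \eqref{drift} produces the terms of \eqref{H} which do not involve the singular part of $W_{0,2}$. Because of the identity
\begin{equation}\label{divided}
\partial_x\partial_{x'}\frac{\phi(x)-\phi(x')}{x-x'}=\partial_x\frac{\phi(x)}{(x-x')^2}+\partial_{x'}\frac{\phi(x')}{(x-x')^2},
\end{equation}
the bracket \eqref{bracket} produces the terms in which this singular part occurs once. It occurs twice only for $(g,n)=(0,3)$. Those terms add up to the sum of the finite residues of $2\sigma(x)\prod_{i=1}^3(x-x_i)^{-2}dx$, which is zero. Hence \eqref{H} holds, with negative genera allowed for the moment.

Now consider the coefficients of total degree $N=k_1+\dots+k_n$ and of genus at most a given number. They are finite in number. By \eqref{H}, they solve a linear differential system whose source is a polynomial in coefficients of smaller degree. In an equation of negative genus, every term contains a factor of negative genus, and the initial value is zero. So the coefficients of negative genus vanish, by induction on $N$. The same induction proves uniqueness. $\hfill\blacksquare$

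\subsection{The first two equations}
The equation $(g,n)=(0,1)$ is a form of the known equation of the free Jacobi process, which is also analysed by characteristics in \cite{IU} and \cite{Ham}. In our variables, the characteristics are
\begin{equation}\label{Ham}
\dot X=2\sigma(X)Y,\qquad \dot Y=V'(X)-\sigma'(X)Y^2,\qquad (X,Y)|_{t=0}=(z,y_0(z)).
\end{equation}
The quantity $V(X)-\sigma(X)Y^2$ is conserved, hence equal to $E(z)$. It follows that
\begin{equation}\label{energy}
\dot X^2=4EX(X-1)+a^2(1-X)+b^2X,\qquad \ddot X=2E(2X-1)+\frac{b^2-a^2}2 .
\end{equation}
The second equation is linear, and its solution is \eqref{curve}. By analytic continuation, the functions \eqref{curve} satisfy \eqref{Ham} and \eqref{energy} for all complex $t$.

For a function $W$ on $\Sigma$ depending on $t$, we write $\partial_xW:=W'/X'$, and $\partial_tW$ denotes the time derivative at fixed $X$. This gives a meaning to \eqref{H} on $\Sigma^n$, and
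\begin{equation}\label{transport}
(WX')^{\displaystyle\cdot}=\bigl(\partial_tW+\partial_x(2\sigma YW)\bigr)X' .
\end{equation}
Differentiating the conservation law in $z$ gives $E'=\dot YX'-\dot XY'$, that is, $\partial_tY=\partial_x(V-\sigma Y^2)$. So $W_{0,1}=Y$ solves the equation $(0,1)$. Since $\omega_{0,2}$ does not depend on $t$, formula \eqref{transport} shows that $W_{0,2}=\omega_{0,2}/(dX(z_1)dX(z_2))$ solves the equation $(0,2)$.

Finally, differentiating the first equation of \eqref{energy} at a point $c\in\R$ yields
\begin{equation}\label{atc}
\dot X(c)\dot X'(c)=2E'(c)X(c)(X(c)-1).
\end{equation}
At a regular time there are therefore two kinds of ramification points. If $X(c)\notin\{0,1\}$, then $Y$ is holomorphic at $c$ and $Y'(c)\ne0$. If $X(c)=0$ (respectively $1$), then $\dot X(c)=0$, so that $a=0$ (respectively $b=0$) and $Y$ has a simple pole at $c$. In both cases, $V$ is holomorphic at $X(c)$.

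\section{Absolute convergence of the recursion}

\subsection{Location of the ramification points}
The next lemma says that each ramification point is uniformly non-degenerate when viewed at its own scale.

\begin{lem}\label{points}
Let $T$ be either {\rm(I)} a small enough complex disc centred at a regular time, or {\rm(II)} a small enough interval $]0,t_1[$. Then every $t\in T$ is regular and $\R$ is infinite. One can attach to each $c\in\R$ a number $r_c>0$ such that, with $\zeta:=(z-c)/r_c$, the values at $\zeta=0$ of
\begin{equation}\label{local}
\frac{\partial_\zeta^{l+2}X}{\partial_\zeta^2X},\qquad\frac{\partial_\zeta^{l+1}\dot X}{\partial_\zeta\dot X},\qquad\frac{\partial_\zeta^l[\sigma(X)]}{\partial_\zeta^2X\ \partial_\zeta\dot X}
\end{equation}
for each fixed $l\ge0$, and the quantities
\begin{equation}\label{global}
\sum_{c'\in\R}r_{c'},\qquad\sup_{c'\ne c}\frac{r_c}{|c-c'|},\qquad\sum_{c'\ne c}\frac{r_cr_{c'}}{|c-c'|^2},
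\end{equation}
are bounded uniformly in $t\in T$ and $c\in\R$. In case {\rm(I)}, the points $c$ are holomorphic functions of $t$ and the $r_c$ do not depend on $t$. In case {\rm(II)}, $\R$ stays bounded and $\sum_cr_c\to0$ as $t\to0$. Lastly, the non-regular times form a closed discrete subset of $\mathbb C\setminus\{0\}$.
\end{lem}

{\it Proof}: {\it Step 1: a normal form near $\Lambda$.} Let $\gamma$ be the residue of $y_0$ at a point $\lambda\in[0,1]$. If $0<\lambda<1$ is an eigenvalue of $J_0$, then $\gamma>0$ and $E$ has a double pole at $\lambda$. If $\lambda=0$, then $\gamma\ge|a|/2$ because $\dim\ker J_0\ge m-p$, and
\[
E(z)=-\frac{\gamma^2-a^2/4}z+O(1).
\]
The point $1$ is reduced to the point $0$ by the reflection $x\mapsto1-x$, so we do not treat it separately. The residues of $y_0$ add up to $1/2>(|a|+|b|)/2$, hence $\Lambda\neq\emptyset$.

Fix $\lambda\in\Lambda$ and parametrize a punctured neighbourhood of it by a large number $\xi$ with $\xi^2=-E(z)$. A local coordinate at $\lambda$ is $1/\xi$ if $0<\lambda<1$, and $1/\xi^2$ if $\lambda=0$. In the latter case, $\pm\xi$ represent the same point. The polynomial $4Ex(x-1)+a^2(1-x)+b^2x$ has roots $x_-=O(\xi^{-2})$ and $x_+=1+O(\xi^{-2})$, both holomorphic at $\xi=\infty$. Put $\ell:=x_+-x_-$. By \eqref{energy} at $t=0$, there is a function $\varphi$, holomorphic at $\xi=\infty$, such that
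\[
\ell\cos2\varphi=x_++x_--2z,\qquad \ell\sin2\varphi=2\sigma(z)y_0(z)/\xi .
\]
Its value $\varphi_0$ at infinity is real, since $\sin^2\varphi_0=\lambda$, and we take $\varphi_0=0$ if $\lambda=0$. Solving the linear equation in \eqref{energy}, we get
\begin{equation}\label{normal}
X=\frac{x_++x_-}2-\frac\ell2\cos2\Phi,\qquad\dot X=\xi\ell\sin2\Phi,\qquad\Phi:=t\xi+\varphi(\xi).
\end{equation}

{\it Step 2: the deep points.} Let $t\ne0$ range over a bounded set. Put $w:=t\xi$ and $\varepsilon:=|t\xi^2|^{-1}$, so that $|\xi|^{-2}=O(\varepsilon)$. We have $\partial_\xi\varphi=O(\xi^{-2})$, $\partial_\xi x_\pm=O(\xi^{-3})$ and $|\cos2\Phi|\le1+|\sin2\Phi|$. Hence, in a region $\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ small,
\begin{equation}\label{derivative}
\partial_\xi X=t\bigl[(1+O(\varepsilon))\sin2\Phi+O(\varepsilon/|\xi|)\bigr].
\end{equation}
A zero in this region satisfies, for some integer $k$,
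\[
\Phi=k\pi/2+O(\varepsilon/|\xi|),\qquad w=k\pi/2-\varphi_0+O(1/|\xi|).
\]
The equality $k\pi/2=\varphi_0$ would force $1/\varepsilon=O(1)$, so it is excluded if $\varepsilon_0$ is small. For the other values of $k$, consider the discs $|w+\varphi_0-k\pi/2|\le\delta$, with $\delta<\pi/8$ fixed so small that they avoid the origin. After decreasing $\varepsilon_0$, every zero in the region lies in one of them. By Rouch\'e's theorem, each disc on which $\varepsilon\le\varepsilon_0$ contains exactly one zero $w_k=t\xi_k$. We call the corresponding point $c_k\in\R$ \emph{deep}. If $\lambda=0$, then $c_{-k}=c_k$. We set
\[
r_{c_k}:=\frac{|c_k-\lambda|}{|t\xi_k^2|}=\frac{|t|\,|c_k-\lambda|}{|w_k|^2},\qquad\text{so that}\quad\sum_kr_{c_k}=O(|t|).
\]

On the disc $|\zeta|\le1$ around $c_k$, both $\xi$ and $\partial_\zeta\xi$ vary by factors $1+O(\varepsilon)$, and $|\partial_\zeta\xi|\asymp\varepsilon|\xi_k|$. Therefore $2\xi_k(\Phi-k\pi/2)=\alpha\zeta+O(\varepsilon)$ for a number $\alpha$ with $|\alpha|\asymp1$. By \eqref{normal} and \eqref{derivative},
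\[
\dot X=(-1)^k\alpha\zeta+O(\varepsilon),\qquad2\xi_k^2\,\partial_\zeta X=(-1)^k\alpha^2\zeta+O(\varepsilon),\qquad\xi_k^2\,\sigma(X)=O(1)
\]
on this disc. Cauchy's estimates show that $X''(c_k)\dot X'(c_k)\ne0$ and that \eqref{local} is bounded at the deep points.

Next, let $z$ be a point near $\lambda$ with parameter $w$. If $\lambda=0$, choose the sign of $k$ so that $|w-w_k|\le|w+w_k|$. Comparing with the local coordinate $1/\xi$ or $1/\xi^2$, we find
\begin{equation}\label{ratios}
\frac{|z-\lambda|}{|z-c_k|}=O\Bigl(\frac{|w_k|}{|w-w_k|}\Bigr),\qquad\frac{|c_k-\lambda|}{|z-c_k|}=O\Bigl(\frac{|w|}{|w-w_k|}\Bigr).
\end{equation}
Since $|w|\le|w_k|+|w-w_k|$, it follows that
\begin{equation}\label{key}
\frac{r_{c_k}}{|z-c_k|}+\frac{r_{c_k}|z-\lambda|}{|z-c_k|^2}=O\Bigl(\frac1{|w_k|^2}+\frac1{|w-w_k|^2}\Bigr).
\end{equation}
The right-hand side has a bounded sum over any set of indices $k$ for which $|w-w_k|$ is bounded below. Taking for $z$ another deep point $c$, and using $r_c\le|c-\lambda|$, we bound \eqref{global} among the deep points attached to $\lambda$. Points attached to different elements of $\Lambda$ stay at a fixed distance from each other, so they cause no difficulty.

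{\it Step 3: times close to $t_0\ne0$.} For $t$ near $t_0$ and $k_0$ large, the ramification points in the region $|w+\varphi_0|\ge(k_0+1/2)\pi/2$ are the deep points with $|k|>k_0$. They are holomorphic in $t$, and none lies on the boundary. Remove these regions for all $\lambda\in\Lambda$. Since $X'(\infty)=e^{-t}\neq0$, the remaining zeros of $X'$ are finite and constant in number, counted with multiplicity. The product of $X''(c)\dot X'(c)$ over them is holomorphic in $t$ and vanishes exactly at the non-regular times. Thus the non-regular times form an analytic subset of $\mathbb C\setminus\{0\}$.

If $t_0$ is regular, we take $r_c=1$ for these finitely many points. We freeze the other radii at their values at $t_0$, which changes them by factors bounded above and below. This settles case (I).

{\it Step 4: small times.} As $t\to0^+$, we have $\varepsilon=t/|w|^2\le\varepsilon_0$ on all the discs of Step 2. It remains to find the ramification points outside the regions $\varepsilon\le\varepsilon_0$. If $0<\lambda<1$, put $r:=\sqrt t$ and $\beta:=2\sigma(\lambda)\gamma$. If $\lambda=0$, put $r:=t$ and $\beta:=\gamma^2-a^2/4$. In both cases $\beta>0$. With $z=\lambda+r\tau$, formula \eqref{curve} gives, locally uniformly in $\tau\ne0$,
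\begin{align*}
(X-\lambda)/r&\to\tau+\beta/\tau,& r\dot X&\to\beta/\tau&&(0<\lambda<1),\\
X/r&\to\tau+2\gamma+\beta/\tau,&\dot X&\to2\gamma+2\beta/\tau&&(\lambda=0).
\end{align*}
The condition $\varepsilon\ge\varepsilon_0$ keeps $\tau$ away from $0$. By Hurwitz's theorem, the disc $|\tau|\le2\sqrt\beta$ thus contains exactly two ramification points which are not deep, close to $\tau=\pm\sqrt\beta$. We take $r_c=r$ for them. The limits above show that they are non-degenerate and bound \eqref{local}. Their parameter $w$ tends to $0$, so \eqref{ratios} and \eqref{key} bound their share of \eqref{global}. Finally, $|X'-1|\to1/4$ on each circle $|\tau|=2\sqrt\beta$. By the maximum principle, $X'$ has no zero outside these circles. This settles case (II). It also shows that the analytic subset of Step 3 is proper, hence discrete. $\hfill\blacksquare$

We shall also need bounds along curves which pass between the deep points. Let $\{z,X\}$ denote the Schwarzian derivative of $z$ with respect to $X$.

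\begin{lem}\label{circles}
Fix a regular time $t$ and $\lambda\in\Lambda$. On the circles $\Gamma_k:=\{|t\xi+\varphi_0|=(k+1/2)\pi/2\}$, the quantities
\[
\sum_{c\in\R}\frac{r_c}{|z-c|},\qquad\sum_{c\in\R}\frac{r_c|\dot c|}{|z-c|^2},\qquad\frac{|\sigma(X)|^{1/2}}{|X'|}\Bigl(1+\sum_{c\in\R}\frac{r_c}{|z-c|^2}\Bigr),\qquad\sigma(X)\{z,X\}
\]
remain bounded as $k\to\infty$.
\end{lem}

{\it Proof}: Only the deep points attached to $\lambda$ matter in the sums, and their parameters $w_j$ are at distance at least $\pi/8$ from the circles. By \eqref{key}, the first sum is bounded and $\sum_cr_c|z-c|^{-2}=O(1/|z-\lambda|)$. Cauchy's estimate in $t$ gives $|\dot c|=O(|c-\lambda|)=O(|z-\lambda|+|z-c|)$, which bounds the second sum.

On $\Gamma_k$, the phase $\Phi$ stays away from $(\pi/2)\mathbb Z$. Hence $|\partial_\xi X|\asymp e^{2|\im\Phi|}$ by \eqref{derivative}, while $X$ and its first three derivatives in $\xi$ are $O(e^{2|\im\Phi|})$ by \eqref{normal}. So $\sigma(X)/(\partial_\xi X)^2$ and $\{X,\xi\}$ are bounded. The last two claims follow from $\partial_\xi z=O(|z-\lambda|)$, from $\{z,\xi\}=O(\xi^{-2})$ and from the chain rule $\{z,X\}=(\{z,\xi\}-\{X,\xi\})/(\partial_\xi X)^2$. $\hfill\blacksquare$

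\subsection{Summation over the ramification points}
For $c\in\R$ and $j\ge1$, set $e_{c,j}(z):=r_c^j(z-c)^{-j-1}dz$.

\begin{pro}\label{convergence}
Let $T$ be as in Lemma \ref{points} and let $2g-2+n>0$. For $t\in T$, the series \eqref{TR} converges absolutely and locally uniformly on $(\Sigma\setminus\R)^n$. Its sum is symmetric and has the form
\begin{equation}\label{basis}
\omega_{g,n}=\sum_{c_1,\dots,c_n\in\R}\ \sum_{1\le j_1,\dots,j_n\le N_{g,n}}A_{g,n}(c_1,j_1;\dots;c_n,j_n)\prod_{i=1}^ne_{c_i,j_i}(z_i)
\end{equation}
for some integer $N_{g,n}$. The coefficients $A_{g,n}$ are bounded uniformly in their arguments and in $t\in T$. In case {\rm(I)}, they are holomorphic in $t$.
\end{pro}

{\it Proof}: As $\sum_cr_c<\infty$, any series \eqref{basis} with bounded coefficients converges normally and defines a meromorphic differential. We argue by induction on $2g-2+n$. Near $c$, with $\hat\zeta:=(\hat z-c)/r_c=-\zeta+O(\zeta^2)$, we have
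\begin{gather*}
\frac{dz_1}{z_1-z}-\frac{dz_1}{z_1-\hat z}=\sum_{j\ge1}(\zeta^j-\hat\zeta^j)\,e_{c,j}(z_1),\qquad\omega_{0,2}(z,z_i)=\sum_{j\ge1}d(\zeta^j)\,e_{c,j}(z_i),\\
\omega_{0,2}(z,\hat z)=\frac{d\zeta\,d\hat\zeta}{(\zeta-\hat\zeta)^2},\qquad\frac1{(Y(z)-Y(\hat z))\,\partial_\zeta X}=\frac{2\sigma(X)}{(\dot X(z)-\dot X(\hat z))\,\partial_\zeta X}.
\end{gather*}
The last function has at most a double pole. Its Laurent coefficients and the Taylor coefficients of $\hat\zeta$ are universal polynomials in the quantities \eqref{local}, so each of them is bounded.

Put $\rho(c,c):=1$ and $\rho(c,c'):=r_cr_{c'}/|c-c'|^2$ for $c'\neq c$. By the second bound in \eqref{global}, each Laurent coefficient in $\zeta$ of $e_{c',j}(z)$ or $e_{c',j}(\hat z)$ is $O(\rho(c,c'))$. Now insert \eqref{basis} into $\Omega_{g,n}$. The order of the pole at $c$ is bounded in terms of $(g,n)$, so the residue involves boundedly many Laurent coefficients and indices $j$. A new coefficient $A_{g,n}$ with $c_1=c$ is thus a series dominated by a constant times
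\[
\sum_{c',c''\in\R}\rho(c,c')\rho(c,c''),
\]
which is bounded by \eqref{global}. In case (I), its partial sums are holomorphic in $t$ and uniformly bounded, and Vitali's theorem applies.

For the symmetry, we use the following known result (\cite{EO}, \cite{DN}; see \cite[Section 5]{BBCCN} for curves which need not be compact). Suppose that $dX$ has finitely many zeros, all simple, and that at each of them $Y$ either is holomorphic with $dY\ne0$ or has a simple pole. Then the differentials produced by the recursion are symmetric. By the discussion following \eqref{atc}, this applies if we keep a finite part of $\R$ and delete the other points from the curve. The resulting coefficients are symmetric and obey the same bounds. By induction and dominated convergence, they tend to $A_{g,n}$ as the finite part exhausts $\R$. $\hfill\blacksquare$

\section{Proof of Theorem \ref{main}}
Fix a regular time $t$. From now on, we put
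\[
W_{g,n}(z_1,\dots,z_n):=\frac{\omega_{g,n}(z_1,\dots,z_n)}{dX(z_1)\cdots dX(z_n)},
\]
and we define $Q_{g,n}$ by \eqref{Q}, with points of $\Sigma$ as arguments. The \emph{defect} $\Delta_{g,n}$ is the left-hand side of \eqref{H} minus its right-hand side. We saw in Section 2 that $\Delta_{0,1}=\Delta_{0,2}=0$, and our task is to show that all the defects vanish.

\subsection{Loop equations}
Fix $c\in\R$ and distinct generic points $z_I$. For $z$ near $c$, write $x:=X(z)$ and $x_c:=X(c)$. Note that a function invariant under $z\mapsto\hat z$, with at most a simple pole at $c$, is holomorphic in $x$ at $x_c$. The following loop equations are standard (\cite{BEO}); the factor $\sigma(x)$ lets us treat both kinds of ramification points together.

\begin{lem}\label{loop}
For all $g\ge0$ and $n=|I|+1$, the functions
\begin{equation}\label{loopeq}
W_{g,n}(z,z_I)+W_{g,n}(\hat z,z_I),\qquad\sigma(x)\,Q_{g,n}(z,\hat z;z_I)
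\end{equation}
are holomorphic at $x_c$.
\end{lem}

{\it Proof}: Both functions are invariant, and $\sigma Y=\dot X/2$ is holomorphic. This proves the claim for $(0,1)$ and $(0,2)$, where $W_{g,n}$ has at most a simple pole. In the other cases, the form
\[
\eta:=\frac{\Omega_{g,n}(z,\hat z;z_I)}{(Y(z)-Y(\hat z))\,dX(z)}
\]
changes sign under the involution. So the term of \eqref{TR} indexed by $c$ is the principal part of $\eta$ at $c$, and $\omega_{g,n}(z,z_I)-\eta$ is holomorphic there. If $Q^\circ$ denotes $Q_{g,n}(z,\hat z;z_I)$ without its two terms containing $Y$, this means that
\[
W_{g,n}(z,z_I)=\frac{Q^\circ}{Y(z)-Y(\hat z)}+O\Bigl(\frac1{z-c}\Bigr).
\]
On substituting in \eqref{loopeq}, all the terms containing $Q^\circ$ cancel, and at most a simple pole remains. $\hfill\blacksquare$

\begin{rem}
For $(g,n)=(1,1)$, the form $\eta$ has a pole of order exactly four if $X(c)\notin\{0,1\}$, and exactly two otherwise. Hence $\omega_{1,1}$ has a pole at every ramification point.
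\end{rem}

\subsection{The hierarchy is tangent to the loop equations}

\begin{lem}\label{tangent}
If each $W_{g,n}$ is replaced by $W_{g,n}+s\Delta_{g,n}$, the functions \eqref{loopeq} remain holomorphic at $x_c$ modulo $s^2$.
\end{lem}

{\it Proof}: We pass from cumulants to moments. Define formal power series in $\hbar^2$ by
\[
\langle\y(z_1)\cdots\y(z_n)\rangle:=\sum_{\pi}\prod_{B\in\pi}\sum_{g\ge0}\hbar^{2g-2+2|B|}W_{g,|B|}(z_B),
\]
where $\pi$ runs over the set partitions of $\{1,\dots,n\}$, and extend this notation linearly. All the statements below are meant coefficientwise. Abbreviate $\y_I:=\prod_{i\in I}\y(z_i)$. Inside a bracket, the expression
\[
{:}\y(z)\y(z'){:}\ :=\y(z)\y(z')-\frac{\hbar^2}{(X(z)-X(z'))^2}
\]
is symmetric and has no pole along $z'=z$. We denote its value there by $\y^2(z)$. Grouping the partitions, we see that the derivative at $s=0$ of $\langle\y(z_1)\cdots\y(z_n)\rangle$ under the replacement of the lemma is
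\begin{equation}\label{D}
\mathcal D(z_1,\dots,z_n):=\partial_t\Bigl\langle\prod_{i}\y(z_i)\Bigr\rangle+\sum_{i}\partial_{x_i}\Bigl\langle(\sigma\y^2-V)(z_i)\prod_{j\ne i}\y(z_j)\Bigr\rangle .
\end{equation}
Write $\y:=\y(z)$ and $\hat\y:=\y(\hat z)$, and set
\[
\mathsf L(x):=\y+\hat\y,\qquad\mathsf P(x):=\sigma(x)\,\y\,\hat\y .
\]
The brackets $\langle\mathsf L(x)\y_I\rangle$ and $\langle\mathsf P(x)\y_I\rangle$ are sums, over $I'\subseteq I$, of the generating series of \eqref{loopeq} for $I'$ multiplied by $\langle\y_{I\setminus I'}\rangle$. This system is triangular with unit diagonal. Thus the loop equations are equivalent to the holomorphy at $x_c$ of all these brackets, and we have to prove the holomorphy of
\begin{equation}\label{goal}
\mathcal D(z,z_I)+\mathcal D(\hat z,z_I),\qquad\sigma(x)\,\mathcal D(z,\hat z,z_I).
\end{equation}

By Lemma \ref{loop}, which also holds at nearby times, $\langle\mathsf L(x)\y_I\rangle$ and $\langle\mathsf P(x)\y_I\rangle$ are given by Cauchy's formula on a fixed small circle around $x_c$. We may differentiate this formula in $t$ or in the other variables, and let two of these variables merge. So the terms of \eqref{goal} coming from $\partial_t$ and from the indices $i\in I$ in \eqref{D} are holomorphic. The remaining terms are the brackets of $\y_I$ with
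\begin{equation}\label{rest}
\partial_x\bigl(\sigma\y^2+\sigma\hat\y^2-2V\bigr),\qquad\sigma\,\hat\y\,\partial_x(\sigma\y^2-V)+\sigma\,\y\,\partial_x(\sigma\hat\y^2-V).
\end{equation}

To handle them, take a second point $z'$ near $c$, put $x':=X(z')$ and consider
\begin{align*}
\mathsf A(x,x')&:=\mathsf L(x)\mathsf L(x')-\frac{2\hbar^2}{(x-x')^2},\\
\mathsf B(x,x')&:=\mathsf P(x)\mathsf L(x')-\frac{\hbar^2\sigma(x)\mathsf L(x)}{(x-x')^2}=\sigma(x)\bigl[\hat\y\ {:}\y(z)\y(z'){:}+\y\ {:}\y(\hat z)\y(\hat z'){:}\bigr].
\end{align*}
Their brackets with $\y_I$ are holomorphic on a product of two punctured discs centred at $x_c$, the diagonal included. By Lemma \ref{loop} and symmetry, they extend to $x_c$ in either variable when the other one is fixed. Their double Laurent series therefore contain no negative powers, so they are holomorphic on the full bidisc. Now the two expressions \eqref{rest} equal
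\[
\partial_x\bigl[\sigma(x)\mathsf A(x,x)-2\mathsf P(x)-2V(x)\bigr],\qquad\bigl(\sigma'(x)+2\sigma(x)\partial_{x'}\bigr)\mathsf B(x,x')\big|_{x'=x}-\sigma(x)V'(x)\mathsf L(x).
\]
Since $V$ is holomorphic at $x_c$, the lemma follows. $\hfill\blacksquare$

\subsection{Vanishing of the defects}

\begin{pro}\label{solves}
At every regular time, the functions $W_{g,n}$ solve the hierarchy \eqref{H}.
\end{pro}

{\it Proof}: Let $2g-2+n>0$, and assume that the defects vanish for all smaller values of $2g-2+n$. By \eqref{transport},
\begin{equation}\label{defect}
\Delta_{g,n}\prod_{i=1}^ndX(z_i)=\dot\omega_{g,n}+\sum_{i=1}^nd_{z_i}\Bigl[\frac{\sigma(X(z_i))}{dX(z_i)^2}\,\Omega_{g,n}\bigl(z_i,z_i;(z_j)_{j\ne i}\bigr)\Bigr],
\end{equation}
where the bracket stands for $\sigma(X)\{z,X\}/6$ if $(g,n)=(1,1)$. Fix generic $z_2,\dots,z_n$ and regard \eqref{defect} as a differential in $z=z_1$. We first show that it is holomorphic on $\Sigma$.

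Let $c\in\R$ and write $\Delta(z):=\Delta_{g,n}(z,z_I)$. By Lemma \ref{tangent} and the induction hypothesis, both
\[
\Delta(z)+\Delta(\hat z)\qquad\text{and}\qquad\dot X(z)\Delta(\hat z)+\dot X(\hat z)\Delta(z)
\]
are holomorphic at $c$. Hence so is $(\dot X(z)-\dot X(\hat z))\Delta(z)$. As $\dot X'(c)\ne0$, the function $\Delta$ has at most a simple pole, and $\Delta\,dX$ is holomorphic at $c$. At $z=z_j$, the singular terms of $\Delta$ add up to twice the right-hand side of \eqref{divided}, with $\phi=\sigma W_{g,n-1}$, so there is no pole. At infinity, $\sigma(X)/X'^2=O(z^2)$ and $\Omega_{g,n}(z,z;z_I)=O(z^{-4})dz^2$. The same bound holds for the Schwarzian term, because $X$ has a simple pole. So there is no pole at infinity either.

Next, \eqref{defect} is the differential in $z$ of a meromorphic function $\Theta$ on $\Sigma$. For $i=1$, we take the bracket as a primitive. In the other terms, we insert \eqref{basis}, and replace $e_{c,j}(z)$ by $-r_c^j/(j(z-c)^j)$ and $\omega_{0,2}(z,z_i)$ by $dz_i/(z_i-z)$. Since $d\Theta$ has no pole, $\Theta$ is holomorphic.

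We claim that $\Theta$ is bounded on the circles $\Gamma_k$ of Lemma \ref{circles}, uniformly in large $k$. The ratios $r_c/|z-c|$ are bounded there, so the terms with $j>1$ are dominated by those with $j=1$. The coefficients $A_{g,n}$ are bounded, and so are the $\dot A_{g,n}$ by Cauchy's estimate. The first two bounds of Lemma \ref{circles} then control the primitives of $\dot\omega_{g,n}$ and of the terms with $i\ge2$. The bracket with $i=1$ is controlled by the square of the third bound, or by the fourth bound if $(g,n)=(1,1)$.

By the maximum principle between consecutive circles, $\Theta$ is bounded near each point of $\Lambda$. It extends holomorphically to $\mathbb P^1$ and is therefore constant. Hence $\Delta_{g,n}=0$. $\hfill\blacksquare$

\subsection{End of the proof}
The assertions of Theorem \ref{main} on regular times, on $\R$ and on the convergence of \eqref{TR} are contained in Lemma \ref{points} and Proposition \ref{convergence}. Near $z=\infty$ we may use $x=X(z)$ as a coordinate. There $Y=1/(2x)+O(x^{-2})$, while $\omega_{0,2}-dx_1dx_2/(x_1-x_2)^2$ and the $\omega_{g,n}$ with $2g-2+n>0$ are holomorphic. So the $W_{g,n}$ have expansions of the form \eqref{series}, with coefficients
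\[
\widetilde K_g(k_1,\dots,k_n)=\frac1{(2\pi i)^n}\oint\!\cdots\!\oint\prod_{j=1}^nX(z_j)^{k_j}\ \omega_{g,n}.
\]
Indeed, the singular part of $W_{0,2}$ contributes nothing to this integral. By Proposition \ref{solves}, these expansions solve the hierarchy on the interval $]0,t_1[$ of Lemma \ref{points}.

Let $t\to0^+$. On large circles, $X\to z$ and $Y\to y_0$. For $2g-2+n>0$, we also have $\omega_{g,n}\to0$ there, because the coefficients in \eqref{basis} stay bounded while $\sum_cr_c\to0$. The initial conditions of Lemma \ref{hierarchy} are thus met, and $\widetilde K_g=K_g$ on $]0,t_1[$. Both sides are holomorphic on the set of regular complex times. This set is connected, since its complement in $\mathbb C\setminus\{0\}$ is closed and discrete. Hence $\widetilde K_g=K_g$ at every regular time. As $\tr J_t^k=d\cdot Z_k-(q-m)/2$, formula \eqref{expansion} follows from \eqref{cum}. $\hfill\blacksquare$

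\section{The process started at the identity}

\subsection{Regular times: proof of Theorem \ref{identity}}
The argument works for all real $\mu,\nu$ such that $\mu>0$, $a=1-\mu-\nu\ge0$ and $b=\nu-\mu\ge0$. When $J_0=I_m$, we have $2\sigma(z)y_0(z)=a-z$, hence $E=1/4+\mu\nu/(z-1)$. Using $C^2=1+ES^2$, formula \eqref{curve} becomes $X=f(zf+aS)$. Moreover $f^2+fS=1+vS^2$, so that
\begin{equation}\label{two}
vX=f\tilde f=v+f_\mu f_\nu,\qquad\tilde f:=(v+\mu\nu)f+avS,\quad f_\mu:=\mu f-vS,\quad f_\nu:=\nu f-vS .
\end{equation}
This proves \eqref{factor}. In the rest of the paper, primes are derivatives in $v$; regularity does not depend on this change of coordinate.

Let $t>0$ and $v_k:=1/4+\pi^2k^2/t^2$. The partial fraction expansion of the hyperbolic cotangent gives
\[
\Psi(v):=\frac f{vS}=\frac1{(e^t-1)v}+\frac2t\sum_{k\ge1}\frac{1-1/(4v_k)}{v+v_k}.
\]
Thus $\Psi$ is the Cauchy transform of a positive measure on $]-\infty,0]$. It has negative imaginary part on the upper half-plane and negative derivative between its poles, and it is positive on $]0,\infty[$. The zeros of $f$, $f_\mu$, $f_\nu$ are the points where $\Psi$ equals $0$, $1/\mu$, $1/\nu$ respectively. They are real and simple, and those of $f$ are negative and infinite in number. If $a>0$, the zeros of $\tilde f$ are those of the Cauchy transform $\Psi+a/(v+\mu\nu)$. They are negative, simple and distinct from those of $f$. If $a=0$, then $\tilde f=(v+\mu\nu)f$.

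The entire function $vX$ has order at most $1/2$, so Hadamard's theorem gives
\begin{equation}\label{product}
X=\frac{\mu\nu e^{-t}}v\prod_{j\ge1}\Bigl(1+\frac v{n_j}\Bigr),\qquad F:=\frac{vX'}X=-1+\sum_{j\ge1}\frac v{v+n_j},\qquad0<n_1\le n_2\le\cdots .
\end{equation}
The function $F$ has positive imaginary part on the upper half-plane and positive derivative between its poles. Its zeros are therefore real and simple. The other zeros of $X'$ are the multiple zeros of $X$. These exist only if $a=0$, in which case they are the zeros of $f$. They are double zeros of $X$ unless $f(-\mu\nu)=0$, which produces a triple zero. For $a=0$ and $v=-\mu\nu$ we have $E=b^2/4$, so this happens exactly when $t=t_\star$.

It remains to check that $\dot X'(c)\ne0$ outside this exceptional case. If $X(c)\notin\{0,1\}$, this follows from \eqref{atc}, since $E'=1$. If $X(c)=0$, then $a=0$, $f(c)=0$ and $X=zf^2$ with $z(c)\ne0$, so $\dot X'(c)=2zf'\dot f$ at $c$. This is not zero, because $f$ is a non-trivial solution of $\ddot f=Ef$ and cannot vanish together with $\dot f$. If $X(c)=1$, then $c$ is a multiple zero of $f_\mu f_\nu$, which forces $\mu=\nu$. Then $X-1=f_\mu^2/v$, and the same argument applies. $\hfill\blacksquare$

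\subsection{Asymptotics: proof of Corollary \ref{free}}
By the proof of Lemma \ref{hierarchy}, $\mathbb E(Z_k)=K_0(k)+O(d^{-2})$, uniformly in $m$ and $p$. The identity $K_0(k)=\widetilde K_0(k)$ holds for every $t$, by continuity. So if $\mathfrak m$ is the limiting distribution and $G(x):=\mu\int(x-\lambda)^{-1}\m\mathfrak m(d\lambda)$, then near $v=0$
\[
G(X)=Y-\frac a{2X}-\frac b{2(X-1)} .
\]
From $f\dot S-\dot fS=1$ we get $\dot X=2X\dot f/f+a$, and we have $\dot f=vS-f/2$. Together with \eqref{two}, this yields
\begin{equation}\label{Cauchy}
G(X)=\frac v{ff_\nu},\qquad\mu\int\frac{1-\lambda}{X-\lambda}\,\mathfrak m(d\lambda)=\mu-(X-1)G(X)=\frac{vS}f=\frac1\Psi .
\end{equation}
A large circle in $x$ corresponds to a small circle in $v$ with the opposite orientation. An integration by parts then gives
\[
\mu\bigl(\mathcal M_{j-1}(t)-\mathcal M_j(t)\bigr)=\frac1j\Res_{v=0}X^j\,d\Bigl(\frac{vS}f\Bigr),
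\]
and \eqref{moments} follows by summation.

We turn to the density. By \eqref{product}, $c_+$ is the only positive zero of $F$. The point $c_-$ is the zero of $F$ in $]-n_2,-n_1[$, or equals $-n_1$ if $n_1=n_2$. For $v=Re^{i\phi}$ with $0<\phi<\pi$, the function
\[
\arg X=-\phi+\sum_j\arg(1+v/n_j)
\]
increases strictly from $-\phi$ to $+\infty$ with $R$. It vanishes at a unique radius $R(\phi)$, and along the resulting arc
\[
\frac d{d\phi}\log X=-\frac{|F|^2}{\im F}<0 .
\]
As $\phi\to0$, we have $\arg X=\phi F(R)+o(\phi)$, so $R(\phi)\to c_+$. As $\phi\to\pi$, the limit of $\arg X$ is negative for $R<n_1$ and positive for $R>n_2$, while $\arg X=-(\pi-\phi)(F(-R)+o(1))$ for $n_1<R<n_2$. So $R(\phi)\to|c_-|$.

The arc and its mirror image thus bound a Jordan domain $D$ which contains the only pole of $X$, and $X(\partial D)=[X(c_-),X(c_+)]$. By the argument principle, $X$ maps $D$ conformally onto the complement of this interval in $\mathbb P^1$, the upper half of $D$ going to the lower half-plane. Hence \eqref{Cauchy} holds throughout $D$. Since $ff_\nu$ vanishes only where $X\in\{0,1\}$, the function $G$ is bounded away from $0$ and $1$. Stieltjes inversion shows that $\mathfrak m$ has the stated density off these two points, and this density is positive because $\im\Psi<0$ on the arc.

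Finally, there is no atom at $0$ or at $1$. As $x$ decreases from $+\infty$ to $1$, the point $v$ increases from $0$ to the first positive zero of $f_\mu f_\nu$. This is a zero of $f_\mu$, since $\Psi$ decreases and $1/\mu\ge1/\nu$. Hence $(x-1)G(x)=f_\mu/f\to0$. As $x$ increases from $-\infty$ to $0$, the point $v$ decreases from $0$ to $-n_1$, which is a zero of $\tilde f$. This is clear if $a=0$. If $a>0$, then $\Psi+a/(v+\mu\nu)$ vanishes at a point of $]-\mu\nu,0[\ \subset\ ]-v_1,0[$ where $\Psi<0$, and that point lies to the right of all the zeros of $f$. Hence $xG(x)=\tilde f/f_\nu\to0$. $\hfill\blacksquare$

\begin{rem}
The domain $D$ contains no ramification point. Consequently, in the setting of Theorem \ref{identity} and at a regular time $t>0$, every $W_{g,n}$ with $2g-2+n>0$ extends holomorphically, in each variable $x_i$, to the complement of $[X(c_-),X(c_+)]$. The ramification points other than $c_\pm$ enter the recursion from the other sheets of $X$.
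\end{rem}

\end{document}
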